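# Detecting separable changes via explained variance with applications to functional change-point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change-point test based on principal components can only see a level shift that survives the projection. Aston and Kirch showed that separable principal components behave well in this respect: a separable change that is visible in the leading components of the noise stays visible after it has contaminated the covariance, and a sufficiently large one is always visible. Here both statements are obtained from a single line of inequalities, which uses only that principal components maximize explained variance. No comparison of spectra, perturbation theory or eigenvalue gap is needed. The argument also shows that contamination never reduces the proportion of the change that is retained, and it gives a sharp detection threshold. For the distribution of change-points across subjects, consistency of the empirical distribution function is reproved. The corresponding statement for kernel density estimators is shown to fail as printed, and two valid versions are given.

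## 1. Introduction

Tests for a change in the mean of functional observations are often applied to a few principal component scores [see Berkes et al. (2009) for independent and Hörmann and Kokoszka (2010) for dependent data]. For images, such as those of functional magnetic resonance imaging (fMRI), the full covariance is too large to handle. Aston and Kirch (2012a) therefore compute principal components in each spatial direction and project onto their tensor products.

Any projection may lose the change. Some later procedures respond by adjusting the first component [Torgovitski (2015)] or by avoiding dimension reduction [Aue, Rice and Sönmez (2018)]. The main result on power in Aston and Kirch (2012a), their Corollary 5.1, explains why unadjusted components often suffice: the change enters the covariance and turns the components in its own favor. They derive it with the help of Theorem S.2.2 of their supplement [Aston and Kirch (2012b)]. The analogue for ordinary principal components is due to Aston and Kirch (2012c).

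As we recall it, the existing proof has two unrelated halves. The first argues by contradiction and matches the eigenelements of two operators through the min–max principle. The second rescales the covariance and applies perturbation bounds for eigenfunctions [as in Bosq (2000), Chapter 4]. Rescaling and perturbation are also used for a related alignment result by Torgovitski (2015), Proposition 4.7.

The present paper replaces both halves by one observation. The uncontaminated components maximize the noise variance explained, whereas the contaminated ones maximize noise plus signal. Since the latter cannot explain more noise, they must explain at least as much signal.

The ingredients are classical. The maximum property is due to Fan (1949), and its short proof is included. Comparing the maximizers of two criteria is a standard device for penalized optimization and M-estimation. For principal subspaces it has been used by Vu and Lei (2013), as a substitute for perturbation theory, and by Reiß and Wahl (2020). We are not aware of an earlier application to the detectability of changes.

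Section 2 introduces the projections, and Section 3 states the main result, Theorem 3.1, together with an extension to nonseparable changes. Section 4, which is independent of the rest, concerns the results of Aston and Kirch (2012a) for multiple subjects. All proofs are given in the supplementary material at the end. The proof of Theorem 3.1 is contained entirely in Section S.1.

## 2. Projections in the presence of a change

### 2.1. Principal components

Let $A$ be a compact, self-adjoint, nonnegative operator on a real separable Hilbert space of dimension at least $d$. Its *first $d$ principal components* are orthonormal eigenfunctions $v_1,\ldots,v_d$ for the $d$ largest eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$, counted with multiplicity. Ties may be broken in any way. These components maximize explained variance: every orthonormal system $e_1,\ldots,e_d$ satisfies

$$
\sum_{r=1}^d\langle Ae_r,e_r\rangle\le\sum_{r=1}^d\langle Av_r,v_r\rangle=\sum_{r=1}^d\lambda_r. \tag{2.1}
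$$

### 2.2. Directional covariances and their contamination

Let $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_p$ be a product of compact sets. Aston and Kirch state their result for $p=2$, and fMRI has $p=3$. Consider the epidemic change model

$$
X_t=Y_t+\mu+D\Delta\,1_{\{\vartheta_1n<t\le\vartheta_2n\}},\qquad t=1,\ldots,n,
$$

in $L^2(\mathcal U)$. The noise $\{Y_t\}$ is centered and stationary with $\mathrm E\|Y_1\|^2<\infty$, and its covariance kernel $c$ need not be separable. The change has shape $\Delta\ne0$, size $D\neq0$ and duration $\theta=\vartheta_2-\vartheta_1\in(0,1)$. Under weak dependence the empirical covariance converges to the contaminated kernel

$$
k_D(u,s)=c(u,s)+\theta(1-\theta)D^2\Delta(u)\Delta(s)
$$

[Aston and Kirch (2012c)]. This only serves as motivation, since the results below are statements about $c$ and $k_D$.

For a direction $j$, write a point of $\mathcal U$ as $(u,z)$, where $u\in\mathcal U_j$ and $z$ collects the other coordinates. Put

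$$
\widetilde c_j(u,s)=\int c\bigl((u,z),(s,z)\bigr)\,dz,\qquad
\widetilde k_{j,D}(u,s)=\int k_D\bigl((u,z),(s,z)\bigr)\,dz. \tag{2.2}
$$

The self-adjoint operator $C_j$ with kernel $\widetilde c_j$ satisfies

$$
\langle C_jf,f\rangle=\mathrm E\int\Bigl(\int Y_1(u,z)f(u)\,du\Bigr)^2dz.
$$

It is thus nonnegative, and by Parseval's identity it has trace $\mathrm E\|Y_1\|^2$, so it is compact. The same calculation with $\Delta$ in place of $Y_1$ shows that the operator with kernel $\widetilde k_{j,D}$ is nonnegative and compact as well.

Fix $d_1,\ldots,d_p\ge1$. Let $v_{j,r}$ and $w_{j,r,D}$, $1\le r\le d_j$, be the first $d_j$ principal components of $\widetilde c_j$ and $\widetilde k_{j,D}$, respectively, and let $\lambda_{j,1}$ be the largest eigenvalue of $C_j$.

Given orthonormal systems $e=(e_{j,r})$, one for each direction, the proportion of the change retained by their tensor products is

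$$
R(e)=\frac1{\|\Delta\|^2}\sum_{r_1=1}^{d_1}\cdots\sum_{r_p=1}^{d_p}
\langle\Delta,e_{1,r_1}\otimes\cdots\otimes e_{p,r_p}\rangle^2. \tag{2.3}
$$

The change is called *detectable* if $R(w_D)>0$, that is, if it is not orthogonal to every product of contaminated components. This is the nonorthogonality condition of Aston and Kirch (2012a), Section 5.3.2.

## 3. Power of separable projections

The size of the change enters only through

$$
\rho=\theta(1-\theta)D^2\|\Delta\|^2>0,
$$

which is the total variance it adds.

### 3.1. Separable changes

**Theorem 3.1.** *Let $\Delta=\Delta_1\otimes\cdots\otimes\Delta_p\ne0$ and $x_j=\Delta_j/\|\Delta_j\|$.*

*(a) For every $D\ne0$,*

$$
R(w_D)\ge R(v).
$$

*In particular, if $\Delta$ is not orthogonal to all products $v_{1,r_1}\otimes\cdots\otimes v_{p,r_p}$ with $r_j\le d_j$, then the change is detectable.*

*(b) If $\rho>\max_j\lambda_{j,1}$, then*

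$$
\langle D\Delta,\;w_{1,1,D}\otimes\cdots\otimes w_{p,1,D}\rangle\ne0.
$$

*Moreover, for every $j$ and every $D\neq 0$,*

$$
\min_{\pm}\|\pm w_{j,1,D}-x_j\|^2\le\frac{2\lambda_{j,1}}{\rho},
$$

*and this bound tends to zero as $|D|\to\infty$.*

With $p=2$ this contains all of Corollary 5.1 of Aston and Kirch (2012a). Their part (a) is the second assertion of (a) for $D=1$. Their part (b) follows with any $D_0>0$ such that

$$
D_0^2>\frac{\max_j\lambda_{j,1}}{\theta(1-\theta)\|\Delta\|^2}.
$$

The threshold depends on the noise only through the largest directional eigenvalue. For a given total variance, a flat spectrum makes this eigenvalue small. This quantifies their observation that a slow decay of the eigenvalues can help detection.

**Remark 3.1.** The threshold in (b) cannot be lowered in general. Suppose that $C_jx_j=0$ and $\rho<\lambda_{j,1}$ for some $j$. Then $x_j$ is an eigenfunction of $\widetilde k_{j,D}$ with eigenvalue $\rho$, while the largest eigenvalue is at least $\lambda_{j,1}$. Hence $x_j$ is orthogonal to $w_{j,1,D}$.

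### 3.2. General changes

For an arbitrary change, the same argument applies to each direction separately. Let $M_j$ be the operator with kernel $\|\Delta\|^{-2}\int\Delta(u,z)\Delta(s,z)\,dz$. Denote its eigenvalues by $\xi_{j,1}\ge\xi_{j,2}\ge\cdots$ and its principal components by $x=(x_{j,r})$.

**Theorem 3.2.** *Let $\Delta\ne0$ be any element of $L^2(\mathcal U)$.*

*(a) For every $j$ and every $D\ne0$,*

$$
\sum_{r=1}^{d_j}\int\Bigl(\int\Delta(u,z)w_{j,r,D}(u)\,du\Bigr)^2dz
\ge\sum_{r=1}^{d_j}\int\Bigl(\int\Delta(u,z)v_{j,r}(u)\,du\Bigr)^2dz.
$$

*(b) If $\xi_{j,1}>\cdots>\xi_{j,d_j+1}$ for every $j$, then, as $|D|\to\infty$,*

$$
\min_\pm\|\pm w_{j,r,D}-x_{j,r}\|\to0,\qquad 1\le r\le d_j.
$$

*If in addition $R(x)>0$, which is automatic for $p=2$, the change is detectable for all large $|D|$.*

## 4. Distribution of the change-point across subjects

We now turn to Theorems 8.1 and 8.2 of Aston and Kirch (2012a). In brief, estimated change-points may replace the true ones in the empirical distribution function. The same holds for a kernel density estimator if the error is measured in $L^1$, but the $L^2$ error requires a further assumption.

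There are $m$ independent subjects, each observed $n=n(m)\to\infty$ times and each having one change. In this section $\vartheta_1,\ldots,\vartheta_m\in(0,1)$ denote their change-points, which are i.i.d. with distribution function $F$. The estimator $\widehat\vartheta_i$ is computed from subject $i$. Let $I$ be uniform on $\{1,\ldots,m\}$ and independent of everything else, and let

$$
\varepsilon_m=\widehat\vartheta_I-\vartheta_I
$$

be the error for a randomly chosen subject.

Aston and Kirch assume consistency conditionally on the subjects' parameters. When the subjects are identically distributed, dominated convergence turns their conditions (8.1) and (8.2) into $\varepsilon_m=o_P(1)$ and $\varepsilon_m=o_P(h)$, respectively, where $h$ is the bandwidth. Some uniformity across subjects has to be understood in their statements, because consistency for each fixed $i$ says nothing about the subjects with $i>m/2$.

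**Theorem 4.1.** *If $\varepsilon_m=o_P(1)$ and $F$ is continuous, then $\widehat F_m(x)=m^{-1}\sum_{i=1}^m1_{\{\widehat\vartheta_i\le x\}}$ satisfies*

$$
\sup_{x\in[0,1]}|\widehat F_m(x)-F(x)|\to0\qquad\text{a.s.}
$$

For a probability density $K$ and $h=h(m)>0$, put $K_h(x)=h^{-1}K(x/h)$ and

$$
\widehat f_m(x)=\frac1m\sum_{i=1}^mK_h(x-\widehat\vartheta_i),\qquad
f_m(x)=\frac1m\sum_{i=1}^mK_h(x-\vartheta_i).
$$

The integrals below extend over the real line.

**Theorem 4.2.** *(a) If $\varepsilon_m=o_P(h)$, then $\int\mathrm E|\widehat f_m-f_m|\,dx\to0$.*

*(b) If $K$ is Lipschitz continuous with constant $L$, then*

$$
\int\mathrm E|\widehat f_m-f_m|^2\,dx\le\frac{2L}{h^2}\,\mathrm E|\varepsilon_m|. \tag{4.1}
$$

**Remark 4.1.** Theorem 8.2 of Aston and Kirch (2012a) asserts that the left-hand side of (4.1) tends to zero for bounded Lipschitz $K$ whenever $h\to0$, $mh\to\infty$ and their condition (8.2) holds. This is false without further assumptions: rare gross errors can pile up at one location and produce a spike in $\widehat f_m$. Section S.4 gives an example, with i.i.d. subjects and the usual CUSUM estimator, in which the integral diverges. By (4.1), the assertion does hold if $\mathrm E|\varepsilon_m|=o(h^2)$.

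## 5. Conclusions

The detectability of separable changes follows directly from the variance-maximizing property of principal components. It holds in any number of directions, for nonseparable noise and in the presence of tied eigenvalues. One component per direction suffices as soon as the variance added by the change exceeds the largest directional eigenvalue of the noise. When change-points are pooled across subjects, consistency is enough for estimating their distribution function, whereas density estimation in mean square also requires control of rare large errors.

## Supplementary material: proofs

### S.1. Separable changes

**Proof of (2.1).** Extend $v_1,\ldots,v_d$ to an orthonormal basis $(v_i)$ of eigenfunctions of $A$. The corresponding eigenvalues satisfy $\lambda_i\le\lambda_d$ for $i>d$. The weights $q_i=\sum_{r\le d}\langle e_r,v_i\rangle^2$ lie in $[0,1]$ and sum to $d$. Hence

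$$
\sum_{r\le d}\langle Ae_r,e_r\rangle
=d\lambda_d+\sum_i(\lambda_i-\lambda_d)q_i
\le d\lambda_d+\sum_{i\le d}(\lambda_i-\lambda_d)=\sum_{i\le d}\lambda_i.\qquad\square
$$

**Proof of Theorem 3.1.** Fix a direction $j$ and suppress the indices $j$ and $D$. By (2.2),

$$
\widetilde k(u,s)=\widetilde c(u,s)+\rho\,x(u)x(s).
$$

For an orthonormal system $e=(e_1,\ldots,e_d)$, define the explained noise and signal by

$$
N(e)=\sum_{r\le d}\langle Ce_r,e_r\rangle,\qquad S(e)=\sum_{r\le d}\langle x,e_r\rangle^2.
$$

By (2.1), $w$ maximizes $N+\rho S$ and $v$ maximizes $N$. Thus, for every $e$,

$$
N(e)+\rho S(e)\;\le\;N(w)+\rho S(w)\;\le\;N(v)+\rho S(w). \tag{S.1}
$$

(a) Take $e=v$ in (S.1) to obtain $S(v)\le S(w)$. For separable $\Delta$, the sum (2.3) is the product of the quantities $S$ over the $p$ directions. Hence $R(v)\le R(w_D)$.

(b) Take $d=1$ and $e_1=x$ in (S.1). Since $N(e)\ge0$, $S(e)=1$ and $N(v)=\lambda_1$, we obtain

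$$
\langle x,w_1\rangle^2\ge1-\lambda_1/\rho.
$$

The inner product in (b) equals $D\|\Delta\|\prod_j\langle x_j,w_{j,1,D}\rangle$, so it is nonzero when $\rho>\max_j\lambda_{j,1}$. Finally,

$$
\min_\pm\|\pm w_1-x\|^2=2-2|\langle x,w_1\rangle|\le2-2\langle x,w_1\rangle^2\le2\lambda_1/\rho.\qquad\square
$$

### S.2. General changes

**Proof of Theorem 3.2.** Again fix a direction. The contaminated operator is $C+\rho M$, so (S.1) holds with $S(e)=\sum_{r\le d}\langle Me_r,e_r\rangle$. Taking $e=v$ gives (a).

For (b), let $d\le d_j$. Taking $e=(x_1,\ldots,x_d)$ in (S.1) gives $S(x)-S(w)\le d\lambda_1/\rho$. A lower bound comes from the curvature lemma of Vu and Lei (2013), Lemma 4.2, which we rederive. Extend $x_1,\ldots,x_{d+1}$ to an orthonormal eigenbasis of $M$ and put $q_i=\sum_{r\le d}\langle w_r,x_i\rangle^2$. As before, $q_i\in[0,1]$ and $\sum_iq_i=d$, so

$$
S(w)\le d\xi_{d+1}+\sum_{i\le d}(\xi_i-\xi_{d+1})q_i.
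$$

Subtracting this from $S(x)=\sum_{i\le d}\xi_i$ yields

$$
(\xi_d-\xi_{d+1})\sum_{i\le d}(1-q_i)\le S(x)-S(w)\le d\lambda_1/\rho\to0.
$$

Let $P_d$ and $Q_d$ be the orthogonal projections onto the spans of $w_1,\ldots,w_d$ and $x_1,\ldots,x_d$, with $P_0=Q_0=0$. In the Hilbert–Schmidt norm, $\|P_d-Q_d\|_{\mathrm{HS}}^2=2\sum_{i\le d}(1-q_i)\to0$. Therefore, for $r\le d_j$,

$$
2-2\langle w_r,x_r\rangle^2=\|(P_r-P_{r-1})-(Q_r-Q_{r-1})\|_{\mathrm{HS}}^2\to0.
$$

This is the asserted convergence, and it implies $R(w_D)\to R(x)$.

For $p=2$, let $T$ be the operator with kernel $\Delta/\|\Delta\|$. Then $M_1=TT^*$ and $M_2=T^*T$. Their common largest eigenvalue $\xi_{1,1}>0$ is simple, so $Tx_{2,1}=\pm\xi_{1,1}^{1/2}x_{1,1}$. Hence $R(x)\ge\langle x_{1,1},Tx_{2,1}\rangle^2=\xi_{1,1}>0$. $\square$

### S.3. Distribution and density estimation

**Proof of Theorem 4.1.** By Slutsky's lemma, $\mathrm E\widehat F_m(x)=P(\vartheta_I+\varepsilon_m\le x)\to F(x)$. The inequality of Hoeffding (1963) states that an average of $m$ independent $[0,1]$-valued variables deviates from its mean by $\delta$ or more with probability at most $2e^{-2m\delta^2}$. By the Borel–Cantelli lemma, almost surely $\widehat F_m(x)\to F(x)$ for all rational $x$. Monotonicity gives, for every integer $b\ge1$,

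$$
\sup_{[0,1]}|\widehat F_m-F|\le\max_{0\le a\le b}\bigl|\widehat F_m(\tfrac ab)-F(\tfrac ab)\bigr|+\max_{1\le a\le b}\bigl(F(\tfrac ab)-F(\tfrac{a-1}b)\bigr).
$$

Let $m\to\infty$ and then $b\to\infty$. $\square$

**Proof of Theorem 4.2.** (a) The function $\omega(z)=\int|K(y-z)-K(y)|\,dy$ is at most 2. It tends to zero as $z\to0$, since translation is continuous in $L^1$. By the triangle inequality and bounded convergence,

$$
\int\mathrm E|\widehat f_m-f_m|\,dx\le\mathrm E\,\omega(\varepsilon_m/h)\to0.
$$

(b) We have

$$
\int|\widehat f_m-f_m|\,dx\le2,\qquad
\sup_x|\widehat f_m(x)-f_m(x)|\le\frac{L}{mh^2}\sum_{i=1}^m|\widehat\vartheta_i-\vartheta_i|.
$$

Multiply the two bounds and take expectations. $\square$

### S.4. The example of Remark 4.1

Let $n=2m\ge8$ and $h=n^{-1/3}$, so that $h\to0$, $mh\to\infty$ and $nh^2\to\infty$. Let $K$ be any bounded Lipschitz probability density. The subjects are independent copies of the scalar series

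$$
X_t=(-1)^t\zeta+\Delta1_{\{t>\vartheta n\}},
$$

which may be regarded as a series of constant functions. Here $\zeta$, $\vartheta$ and $\Delta$ are independent, $\zeta$ is uniform on $\{-1,1\}$, $\vartheta$ is uniform on $(1/4,1/2)$, and $\Delta=e^{-1/V}$ with $V$ uniform on $(0,1)$. The noise is bounded, centered, stationary and ergodic, as required in Section S.1.1 of Aston and Kirch (2012b), although it is not mixing.

Let $\widehat\vartheta=\widehat k/n$, where $\widehat k$ is the first maximizer of $G(k)=|\sum_{t\le k}(X_t-\bar X_n)|$. With $k^*=\lfloor\vartheta n\rfloor\in[n/8,n/2)$, direct summation gives

$$
G(k)=\bigl|\zeta1_{\{k\text{ odd}\}}+\Delta g(k)\bigr|,\qquad g(k)=\min(k,k^*)-kk^*/n\in[0,n/4].
$$

Since $|G(k)-\Delta g(k)|\le1$ and $g(k^*)-g(k)\ge|k-k^*|/8$, we have $|\widehat k-k^*|\le16/\Delta$. Consequently,

$$
h^{-1}|\widehat\vartheta-\vartheta|\le n^{-2/3}(1+16/\Delta)\to0,
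$$

and condition (8.2) of Aston and Kirch (2012a) holds.

Now consider the event $\{\zeta=-1,\ \Delta\le1/n\}$, which has probability $1/(2\log n)$. On it, $G(k)\le1/4$ for even $k$ and $G(k)=1-\Delta g(k)\ge3/4$ for odd $k$. The function $g$ first increases and then decreases strictly, and $g(n-1)=k^*/n<1-k^*/n=g(1)$. Hence $\widehat k=n-1$ on this event, and

$$
\mathrm E\widehat f_m(x)\ge\frac{K_h(x-1+1/n)}{2\log n}.
$$

On the other hand, $\mathrm Ef_m$ is a probability density bounded by 4, so $\|\mathrm Ef_m\|_2\le2$. Jensen's inequality and $\|K_h\|_2=h^{-1/2}\|K\|_2$ now give

$$
\Bigl(\int\mathrm E|\widehat f_m-f_m|^2dx\Bigr)^{1/2}
\ge\|\mathrm E\widehat f_m\|_2-\|\mathrm Ef_m\|_2
\ge\frac{n^{1/6}\|K\|_2}{2\log n}-2\to\infty.\qquad\square
$$

## References

Aston, J. A. D. and Kirch, C. (2012a). Evaluating stationarity via change-point alternatives with applications to fMRI data. *Ann. Appl. Stat.* **6** 1906–1948. arXiv:1301.2894.

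Aston, J. A. D. and Kirch, C. (2012b). Supplement to the preceding paper. DOI:10.1214/12-AOAS565SUPP.

Aston, J. A. D. and Kirch, C. (2012c). Detecting and estimating changes in dependent functional data. *J. Multivariate Anal.* **109** 204–220.

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. Ser. B* **80** 509–529.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. Ser. B* **71** 927–946.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer, New York.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proc. Natl. Acad. Sci. USA* **35** 652–655.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

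Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* **38** 1845–1884.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* **48** 1098–1123.

Torgovitski, L. (2015). Detecting changes in Hilbert space data based on "repeated" and change-aligned principal components. arXiv:1509.07409.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* **41** 2905–2947.
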